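# Additive isotone regression with degenerate designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the least squares estimator in an additive isotone model whose covariates are functionally dependent, or nearly so. We show that the estimator behaves as if it were rewarded for the 2/3-power of the slopes of its components. Under concurvity it therefore converges to the decomposition of the regression function for which the oracle estimators have the *largest* risk. In a model with two covariates of correlation $\rho_n\to\pm1$, the oracle property breaks down when $1-|\rho_n|$ is of order $n^{-1/3}$. We find the limit law at this threshold. Beyond it the error is dominated by an explicit bias that depends on the sign of the correlation.

## 1. Introduction

This paper asks what additive isotone least squares estimates when the design separates the components poorly, or not at all. Our main result is a variational principle. The estimator behaves like a minimizer of

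$$E\Big[\sum_j (f_j-m_j)(X_j)\Big]^2-3n^{-2/3}\,\Psi(f) \tag{1}$$

over increasing $f_1,\dots,f_d$. Here the $m_j$ are the true components, and $n^{-2/3}\Psi(f)$ is the total asymptotic risk of the $d$ univariate isotone regressions with regression functions $f_j$. The second term has a negative sign, so the estimator is drawn towards components that are hard to estimate. For a regular design this has no first order effect. For a degenerate design it determines the answer.

Our motivation comes from Mammen and Yu [14], who studied the model of Bacchetti [1] for a joint design density bounded away from zero and infinity. They obtained the oracle property: to first order, each component is estimated as if the others were known. Three points in their paper lie outside this theory. They expect degenerate designs to be particularly harmful for this estimator. They note that it is exposed to concurvity, that is, to additive relations between the covariates (Buja, Hastie and Tibshirani [2]). And their simulations show a much larger loss against the oracle at correlation $-0.9$ than at $0.9$.

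The principle (1) bears on all three. Under concurvity the estimator selects a definite decomposition, in general not the true one. In an age–period–cohort model, for instance, it finds a period trend where there is none, and we compute its slope. For two strongly correlated covariates the second term of (1) produces a bias. The contributions of the two components to this bias offset each other under positive correlation and add up under negative correlation.

Other work on the model concerns consistency (Chen and Samworth [4]), risk bounds (Han and Wellner [11]) and lattice designs, where the estimator reduces to the oracle (Guntuboyina and Sen [10], Ren [16]). The oracle property of smooth backfitting is due to Mammen, Linton and Nielsen [13]. We know of no earlier limit theory for the isotone components under concurvity or asymptotic collinearity. Ren [16] points out that the uniform bound on the estimator used in [14] lacks a complete proof. Theorem 2 below supplies one.

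Our proofs build on the univariate theory. The limit process is that of Groeneboom [8]. Integrals of the 2/3-power of the slope govern the degrees of freedom (Meyer and Woodroofe [15]) and the $L_2$ error (Durot [6]). The gap between a cumulative sum diagram and its convex minorant, which serves here as a dual variable, was studied by Durot and Tocquet [7] and Kulikov and Lopuhaä [12]. The idea of locating a least squares estimator through the concentration of localized maxima is taken from Chatterjee [3]. The selection of a limit by a concave functional of the slope has an analogue for longest increasing subsequences, see Deuschel and Zeitouni [5].

The next section gives the variational principle. Section 3 treats concurvity and Section 4 treats strongly correlated covariates. The Appendix contains all proofs.

## 2. A variational principle for additive isotone regression

We observe $n$ independent copies $(Y^i,X^i)$ of $(Y,X)$, where $X=(X_1,\dots,X_d)$, $d$ is fixed, and

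$$Y=c+m_1(X_1)+\dots+m_d(X_d)+\varepsilon. \tag{2}$$

The law $P$ of $X$ may depend on $n$. Since the estimator uses only the ranks of each covariate, we work with uniform marginals.

Let $\mathcal M$ be the set of tuples $f=(f_1,\dots,f_d)$ of bounded increasing functions on $[0,1]$, where increasing is meant in the weak sense. A tuple is *centered* if $\int f_j=0$ for all $j$. We write $f_+(x)=\sum_jf_j(x_j)$ and $\|\cdot\|$ for the norm of $L_2(P)$.

The estimator $(\hat c,\hat m)$ is any minimizer of $\sum_i(Y^i-c-f_+(X^i))^2$ over constants $c$ and centered $f\in\mathcal M$. As usual, $\hat m_j$ is a right continuous step function that jumps only at design points and is extended as a constant beyond the extreme ones. For centered $f\in\mathcal M$, let $\hat m_j^{OR,f}$ be the centered isotone regression of $f_j(X_j^i)+\varepsilon^i$ on $X^i_j$. The oracle estimator of [14] is $\hat m_j^{OR}=\hat m_j^{OR,m}$.

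Our conditions are as follows.

**(A1)** Each $X_j$ is uniform on $[0,1]$. The tuple $m\in\mathcal M$ is centered and does not depend on $n$.

**(A2)** $E[\varepsilon|X]=0$ and $E[e^{\gamma|\varepsilon|}|X]\le C$ for constants $\gamma,C>0$. The functions $\sigma_j^2(x)=E[\varepsilon^2|X_j=x]$ are continuous and positive on $[0,1]$ and do not depend on $n$.

**(A3)** For $j\ne k$ the pair $(X_j,X_k)$ has a density $p_{jk}$ on $\mathbb R^2$, and
$$\omega_n=\max_{j\neq k}\sup_{|t|\le n^{-1/3}}\iint|p_{jk}(x,y+t)-p_{jk}(x,y)|\,dx\,dy\to0 .$$

**(A4)** Put $D_n(f)=n^{2/3}\operatorname{Var}(f_+(X)-m_+(X))$. For every $f\in\mathcal M$ the limit $D(f)=\lim D_n(f)$ exists in $[0,\infty]$. Moreover $\liminf D_n(f^n)\ge D(f)$ for all tuples $f^n$, monotone or not, that converge to $f$ in $L_2$.

**(A5)** $\max_j\sup_x|\hat m_j(x)|=O_P(1)$.

The components may have flat parts and jumps, and $X$ need not have a joint density. For fixed $P$, condition (A3) only asks that the pairs have densities, and (A4) is automatic. In Sections 3 and 4 we derive (A3)–(A5) from conditions on the design.

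Let $Z$ be the minimizer of $W(t)+t^2$ for a two-sided Brownian motion $W$, and let $\kappa=2^{4/3}EZ^2\approx0.664$. Define

$$\Psi(f)=\kappa\sum_{j=1}^d\int_0^1\sigma_j(x)^{4/3}f_j'(x)^{2/3}\,dx, \tag{3}$$

where $f_j'$ is the almost everywhere derivative. For smooth strictly increasing $f_j$ this is the familiar limit of $n^{2/3}\sum_j\|\hat m_j^{OR,f}-f_j\|^2$. On a scale on which $X_j$ has density $p_j$, the integrand acquires the factor $p_j^{1/3}$.

**Theorem 1.** *Under (A1)–(A5), the functional $D-3\Psi$ attains its minimum over the centered tuples in $\mathcal M$. All minimizers have the same derivatives almost everywhere. If $\mathcal M^*$ is the set of minimizers and $m^*\in\mathcal M^*$, then*

$$\inf_{f\in\mathcal M^*}\sum_j\|\hat m_j-f_j\|=o_P(1), \tag{4}$$

$$\|\hat m_+-\hat m_+^{OR,m^*}\|=o_P(n^{-1/3}), \tag{5}$$

$$n^{2/3}\|\hat m_+-m_+\|^2=D(m^*)+\Psi(m^*)+o_P(1). \tag{6}$$

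By (5), the fitted regression function keeps an oracle property, but the oracle is the one for $m^*$ rather than $m$. The factor 3 arises because a univariate isotone fit lowers the mean squared residual by three times its own squared error.

## 3. Asymptotics under concurvity

Now let $P$ be fixed. The decompositions that are compatible with the law of the data form the set
$$\mathcal I=\{f\in\mathcal M \text{ centered}: f_+=m_+\ \ P\text{-a.s.}\}.$$
We replace (A3)–(A5) by the following conditions.

**(B1)** Each pair $(X_j,X_k)$, $j\ne k$, has a density.

**(B2)** For $j<k$, $\operatorname{ess\,sup}_xP(X_k\notin[\eta,1-\eta]\mid X_j=x)\to0$ as $\eta\to0$.

**(B3)** If $\nu\in\mathcal M$ and $\nu_+$ is $P$-a.s. constant, then each $\nu_j$ is constant on $(0,1)$.

Condition (B2) controls the estimator at the boundary, and it is needed for only one ordering of the covariates. Condition (B3) allows concurvity. Without it $\mathcal I$ would be unbounded.

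**Theorem 2.** *Under (A1), (A2) and (B1)–(B3), the estimator satisfies (A5), and $\Psi$ attains its maximum on $\mathcal I$. Statements (4) and (5) hold with $\mathcal M^*=\arg\max_{\mathcal I}\Psi$, and*
$$n^{2/3}\|\hat m_+-m_+\|^2\to\max_{f\in\mathcal I}\Psi(f)\quad\text{in probability.}$$
*If differences of elements of $\mathcal I$ are absolutely continuous on $(0,1)$, up to null sets, then the maximizer $m^*$ is unique in $L_2$ and $\|\hat m_j-m_j^*\|=o_P(1)$ for all $j$.*

If $X$ has a density bounded away from zero and infinity, then (B1)–(B3) hold and $\mathcal I=\{m\}$. In this case (5) gives $\|\hat m_j-\hat m_j^{OR}\|=o_P(n^{-1/3})$ for arbitrary bounded monotone components. This is an $L_2$ form of the extension to flat parts conjectured in [14].

For an example with concurvity, let age $X_1$ and cohort $X_2$ be independent and uniform, and let $X_3=X_1+X_2$ be the period. Suppose that $Y=X_1+X_2+\varepsilon$ with constant error variance, so that there is no period effect. The solutions of $\nu_1(x)+\nu_2(y)+\nu_3(x+y)=0$ are linear. Hence $\mathcal I$ consists of the linear tuples with slopes $(1-t,1-t,t)$, $0\le t\le1$. Conditions (B1)–(B3) hold after $X_3$ is transformed to the uniform scale. Since $\int p_3^{1/3}=3/2$, the functional $\Psi$ is proportional to
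$$2(1-t)^{2/3}+\tfrac32\,t^{2/3}.$$
Its maximum is at $t=27/91$. So the estimated period effect converges to a line of slope $27/91$, whatever the noise level.

The selection persists when the model is identified, but only weakly.

**Corollary 1.** *Assume (A1) and (A2). Let the design law be $(1-\pi_n)P+\pi_nQ$, where $P$ satisfies (B1)–(B3), $Q$ is uniform on $[0,1]^d$, $\pi_n\to0$ and $n^{2/3}\pi_n\to t\in[0,\infty]$. Then Theorem 1 applies, with $D(f)=t\sum_j\|f_j-m_j\|^2$ on $\mathcal I$ (where $\infty\cdot0=0$) and $D(f)=\infty$ for all other centered $f$. If $m$ does not maximize $\Psi$ on $\mathcal I$, then $\hat m$ is consistent if and only if $t=\infty$.*

Least squares thus needs many more than $n^{1/3}$ observations that break the concurvity.

## 4. Asymptotics for strongly correlated covariates

Let $d=2$. Let $U$ be uniform on $[0,1]$, let $\xi$ be an independent standard normal variable, and let $V$ be $U+\delta\xi$ reflected into $[0,1]$. That is, $V$ is the distance from $U+\delta\xi$ to the nearest even integer. Put $X_1=U$, and put $X_2=V$ (positive case) or $X_2=1-V$ (negative case). For $\delta=\delta_n\to0$ the correlation satisfies $1-|\rho_n|\sim6\delta^2$.

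Define $\beta$ by $\int_0^1\beta=0$ and

$$\beta'(x)=\kappa\sigma^{4/3}\times\begin{cases}m_1'(x)^{-1/3}-m_2'(x)^{-1/3}&\text{in the positive case,}\\ m_1'(x)^{-1/3}+m_2'(1-x)^{-1/3}&\text{in the negative case.}\end{cases} \tag{7}$$

**Theorem 3.** *Assume (A1) and (A2) with $E[\varepsilon^2|X]=\sigma^2$. Let $m_1,m_2$ have continuous positive derivatives on $[0,1]$. Suppose that $n^{1/3}\delta\to\infty$ and $\delta\log n\to0$. Then*

$$\hat m_1-\hat m_1^{OR}=\frac{\sigma}{n^{1/2}\delta}\,\mathbb B_n+\frac{\beta}{n^{2/3}\delta^2}+o_P\Big(n^{-1/3}+\frac1{n^{2/3}\delta^2}\Big), \tag{8}$$

*both in $L_2$ and at each fixed $x\in(0,1)$. The processes $\mathbb B_n$ converge in distribution in $C[0,1]$ to $W-\int_0^1W$.*

**Corollary 2.** *Under the conditions of Theorem 3, let $x\in(0,1)$.*

*(i) If $n^{1/6}\delta\to\infty$, then $\hat m_1(x)-\hat m_1^{OR}(x)=o_P(n^{-1/3})$.*

*(ii) If $n^{1/6}\delta\to t\in(0,\infty)$, then*
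$$n^{1/3}[\hat m_1(x)-m_1(x)]\to[4\sigma^2m_1'(x)]^{1/3}Z+\frac{\sigma}{t}N+\frac{\beta(x)}{t^2}$$
*in distribution, where $N$ is independent of $Z$ and normal with mean $0$ and variance $x^2-x+1/3$.*

*(iii) If $n^{1/6}\delta\to0$, then $n^{2/3}\delta^2[\hat m_1(x)-m_1(x)]\to\beta(x)$ in probability.*

*Furthermore, if $\beta\not\equiv0$ and $t$ is a large enough constant, then $\hat m_1$ is inconsistent in $L_2$ for $\delta=tn^{-1/3}$.*

The Gaussian term in (8) has the same limit for both signs of the correlation, but the bias differs. In the positive case it vanishes when $m_1'=m_2'$. In the negative case it always makes the estimate too steep. If $m_2'$ is symmetric about $1/2$, then $\|\beta\|$ is strictly larger in the negative case.

This agrees with Table 1 of [14]. There, for $n=200$, the ratio of the mean integrated squared errors of $\hat m_1$ and $\hat m_1^{OR}$ is 1.055 at $\rho=0.9$ and 1.447 at $\rho=-0.9$. The comparison is qualitative, because that table uses a truncated normal design. We have not determined the rate of convergence in (4), or the behaviour for $\delta=o(n^{-1/3})$.

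## Appendix: Proofs

We put $a=n^{-1/3}$ and take $c=0$. Constants $C$ may change from line to line. We write $\mathbf X=(X^1,\dots,X^n)$, and $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ for the empirical inner product and norm.

Let $\mathcal M_B$ consist of the tuples in $\mathcal M$ with values in $[-B,B]$, where $B$ is large enough that $m\in\mathcal M_B$. By Helly's theorem $\mathcal M_B$ is compact in $L_2$. Put $\mathcal U_B=\{f_+-g_+:f,g\in\mathcal M_B\}$ and
$$u_f=f_+-m_+,\qquad \Lambda_n(f)=\langle\varepsilon,u_f\rangle_n-\tfrac12\|u_f\|_n^2,\qquad J=\tfrac12(3\Psi-D).$$
The concave function $\Lambda_n$ is maximized over $\mathcal M$ by $\hat f=(\hat c+\hat m_1,\hat m_2,\dots,\hat m_d)$. We write $\hat u=u_{\hat f}$. The residuals sum to zero, so (A5) and the $n^{-1/2}$ rate of the marginal empirical distribution functions give $\hat c=O_P(n^{-1/2})$.

### A.1. Proof of Theorem 1

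We show that the maximum of $a^{-2}\Lambda_n$ near a tuple $f$ is close to $J(f)$. Three empirical process bounds are needed first.

**Lemma 4.** *Fix $B$.*

*(a) $\sup_{u\in\mathcal U_B}\big|\|u\|_n-\|u\|\big|=O_P(n^{-1/2}\log n)$.*

*(b) Fix $R$, and let $v$ range over a nonrandom set of at most $n+1$ functions bounded by 1. Then $\langle u,v\rangle_n-\langle u,v\rangle=O_P(a^2\log n)$, uniformly in $v$ and in $u\in\mathcal U_B$ with $\|u\|\le Ra$.*

*(c) If $E[\zeta|X]=0$, $E[\zeta^2e^{\gamma|\zeta|/2}|X]\le\lambda^2$ and $Ra\le1$, then*
$$E\sup\{|\langle\zeta,u\rangle_n|:u\in\mathcal U_B,\ \|u\|\le Ra\}\le C_B(\lambda R^{1/2}+R^{-1})a^2 .$$

*Proof.* With probability tending to 1, no cell of the grid of mesh $n^{-3}$ contains two values of the same covariate. We may then replace the $2d$ monotone functions that make up $u$ by monotone functions that are constant on the cells and unchanged at the design points. This moves $u$ by $O(n^{-3/2})$ in $L_2(P)$.

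For $l\ge0$, round these functions down to multiples of $2^{-l}$, form the corresponding signed sum, and soft-threshold it at level $d2^{-l}$. The result $u_l$ satisfies $|u_l|\le|u|$ and $|u_l-u|\le C2^{-l}$. Put $u_{-1}=0$. The pair $(u_{l-1},u_l)$ ranges over a nonrandom set of at most $\exp(C2^l\log n)$ elements. Let $q$ be of the form $u_l^2-u_{l-1}^2$ or $(u_l-u_{l-1})v$. By Bernstein's inequality and a union bound, with probability tending to 1,
$$|\langle q,1\rangle_n-\langle q,1\rangle|\le C\|q\|(2^ln^{-1}\log n)^{1/2}+Cn^{-1}\log n$$
for all such $q$ and all $l\le\log_2n$.

In the first case $\|q\|\le C2^{-l}\|u\|$. Summing over $l$ gives $|\|u\|_n^2-\|u\|^2|\le C\|u\|n^{-1/2}\log n+Cn^{-1}\log^2n$, which implies (a). In the second case $\|q\|\le C\min(2^{-l},\|u\|)$, and summing gives (b).

For (c) we use Lemma 3.4.3 of [18]. It states that a class with Bernstein norms $(2E[e^{|f|}-1-|f|])^{1/2}\le r$ has expected maximal deviation at most $C(n^{-1/2}\mathcal J+n^{-1}r^{-2}\mathcal J^2)$. Here $\mathcal J=\int_0^r(1+\log N_{[\,]})^{1/2}$ is the bracketing integral in that norm. For $K=8dB/\gamma$ and $|u|\le4dB$, the Bernstein norm of $\zeta u/K$ is at most $\lambda\|u\|/K$. The $L_2(P)$ bracketing entropy of $\mathcal U_B$ at radius $\eta$ is at most $C/\eta$ ([18], Theorem 2.7.5). So we may take $r=\lambda Ra/K$ and $\mathcal J\le C\lambda(Ra)^{1/2}$. □

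It follows that

$$\lim_{R\to\infty}\limsup_n\Pr\big(\Lambda_n(f)\ge0\text{ for some }f\in\mathcal M_B\text{ with }\|u_f\|>Ra\big)=0. \tag{9}$$

Indeed, by concavity we can move such an $f$ towards $m$ until $\|u_f\|=Ra$. Then (a) forces $\langle\varepsilon,u_f\rangle_n\ge R^2a^2/4$, which by (c) has probability $O(R^{-3/2})$.

We next describe the local limit. For $s>0$ let $H_s$ be the greatest convex minorant on $\mathbb R$ of $W(t)+st^2/2$, with right derivative $H_s'$. Put
$$\Gamma_s(t)=W(t)+st^2/2-H_s(t),\qquad z_s(t)=H_s'(t)-st .$$
Then $\Gamma_s\ge0$, $\Gamma_s$ vanishes on the support of $dH_s'$, and $dW=d\Gamma_s+z_s\,dt$. A time shift changes a parabola by an affine function, so these processes are jointly stationary. The variable $z_1(0)$ has the law of $2^{2/3}Z$, and $\Gamma_1(0)\le-\min_t(W(t)+t^2/2)$. Both have all moments, see [8].

The identity $E\Gamma_1=\kappa$ below is related to moment identities in Groeneboom [9]. We give a direct argument.

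**Lemma 5.** *We have*

$$Ez_s(t)=0,\qquad Ez_s(t)^2=\kappa s^{2/3},\qquad E\Gamma_s(t)=\kappa s^{-1/3}. \tag{10}$$

*Let $\tau_j(x)=\int_0^x\sigma_j^2$. On an enlarged probability space there are two-sided Brownian motions $W_j$, each independent of $\mathbf X$, such that*

$$\langle\varepsilon,h(X_j)\rangle_n=a^2\int_0^1h(x)\,dW_j(\tau_j(x)/a)+o_P(a^2), \tag{11}$$

*uniformly over differences $h$ of increasing functions bounded by $B$.*

*Proof.* By symmetry and Brownian scaling, (10) reduces to $E\Gamma_1(0)=\kappa$. Since $d(\Gamma_1-\Gamma_s)=(z_s-z_1)dt$, integration by parts gives
$$\int_0^1(z_s-z_1)z_1\,dt=\big[(\Gamma_1-\Gamma_s)z_1\big]_0^1+\int_{(0,1]}\Gamma_s\,dH_1'+\int_0^1(\Gamma_1-\Gamma_s)\,dt .$$
The first term on the right has mean zero and the second is nonnegative. Also $(z_s-z_1)z_1\le(z_s^2-z_1^2)/2$. Therefore $s^{-1/3}E\Gamma_1(0)+\kappa s^{2/3}/2$ is minimal at $s=1$. Its derivative vanishes there, which is the claim.

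For (11), condition on $\mathbf X$, order the errors by $X_j$, and embed their partial sums in a Brownian motion $\tilde W$ by Skorokhod's method. The increments of the stopping times are conditionally independent, with means $E[(\varepsilon^i)^2|X^i]$ and bounded second moments. By Kolmogorov's inequality and the usual bound for a weighted empirical distribution function, the stopping time for $\{i:X_j^i\le x\}$ is $n\tau_j(x)+O_P(n^{1/2})$, uniformly in $x$. The modulus of continuity of $\tilde W$ then gives
$$\sup_x\Big|n^{-1}\sum_i\varepsilon^i1\{X^i_j\le x\}-n^{-1}\tilde W(n\tau_j(x))\Big|=O_P(n^{-3/4}\log n).$$
Put $W_j(t)=a\tilde W(t/a^2)$, extend it independently to $t<0$, and integrate by parts. To obtain all $W_j$ on one space, draw each from its conditional law given the data. □

The joint law of the $W_j$ will not be needed. Given a nonrandom step function $s_j\ge0$ on $[0,1]$, we construct from $W_j$ the functions
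$$w_j(x)=a\sigma_j^2(x)\,z_{s_j(x)}(\tau_j(x)/a),\qquad G_j(x)=\Gamma_{s_j(x)}(\tau_j(x)/a).$$
Both are set to $0$ where $s_j=0$. On a step $I=(x_0,x_1)$ with $s_j>0$, and for $h$ of bounded variation,

$$\int_Ih\,dW_j(\tau_j/a)-a^{-2}\int_Ihw_j\,dx=(hG_j)(x_1-)-(hG_j)(x_0+)-\int_IG_j\,dh. \tag{12}$$

Let $T_{jk}w(x)=\int p_{jk}(x,y)w(y)\,dy$. The next lemma says that $w_k(X_k)$ is nearly orthogonal to all functions of another covariate.

**Lemma 6.** *Suppose that $s_k$ takes values in $\{0\}\cup[1/S,S]$ for a fixed $S$, and that the length of its shortest step, divided by $a$, tends to infinity. Then $E\|T_{jk}w_k\|^2=o(a^2)$ for $j\ne k$.*

*Proof.* Extend $w=w_k$ by zero and fix an integer $K$. Let $\bar w(y)$ and $\bar p(x,y)$ be the averages of $w(y+t)$ and $p_{jk}(x,y-t)$ over $0\le t\le Ka$. Then
$$T_{jk}w(x)=T_{jk}\bar w(x)+\int(p_{jk}-\bar p)(x,y)\,w(y)\,dy .$$
For large $n$, an interval of length $Ka$ meets at most two steps. On each of them $a^{-2}\int w$ is an increment of $W_k-\Gamma_s$, with second moment at most $CK$. Hence $E\bar w(y)^2\le Ca^2/K$, and $T_{jk}$ is a contraction.

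Put $\Delta(x)=\int|p_{jk}-\bar p|\,dy$. Then $\Delta\le2$ and $\int\Delta\le K\omega_n$. By Minkowski's inequality the last term of the display has second moment at most $Ca^2\Delta(x)^2$. Thus $E\|T_{jk}w\|^2\le Ca^2(K^{-1}+K\omega_n)$, and $K$ is arbitrary. □

**Lemma 7.** *$J$ is upper semicontinuous on $\mathcal M_B$. If $F\subset\mathcal M_B$ is closed, $R$ is fixed and $t>\sup_FJ$, then with probability tending to 1,*
$$\sup\{\Lambda_n(f):f\in F,\ \|u_f\|\le Ra\}\le ta^2 .$$

*Proof.* Let $\mu_{f_j}$ be the Stieltjes measure of $f_j$, extended by $-B$ to the left of $0$ and by $B$ to the right of $1$. It has mass $2B$ and depends weakly continuously on $f_j$. We claim that

$$\tfrac32\Psi(f)=\kappa\sum_j\inf_\theta\Big\{\int\theta\,d\mu_{f_j}+\tfrac12\int\sigma_j^4\theta^{-2}dx\Big\}, \tag{13}$$

where $\theta$ runs over the positive continuous functions. One inequality follows from

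$$\theta p+\tfrac12\sigma^4\theta^{-2}\ge\tfrac32\sigma^{4/3}p^{2/3}. \tag{14}$$

For the other, truncate $(\sigma_j^4/f_j')^{1/3}$ to $[1/K,K]$, and set it to $1/K$ on a null set that carries the singular part of $\mu_{f_j}$. This choice is optimal up to $O(1/K)$. It can be approximated in $L_1(\mu_{f_j}+dx)$ by continuous functions with values in $[1/K,K]$.

By (13), $\Psi$ is upper semicontinuous. By (A4) and a diagonal argument, $D$ is lower semicontinuous. This proves the first statement. By compactness, it suffices to prove the second for a neighbourhood $\mathcal N$ of a given $f^0\in F$.

*Choice of $\mathcal N$.* Take real numbers $A>\frac32\Psi(f^0)$ and $D^0<D(f^0)$ with $A-D^0/2<t$. Choose nearly optimal functions $\theta_j$ in (13) for $f^0$. Approximate them uniformly by step functions $s_j^{-1/3}$ whose break points are continuity points of $f_j^0$. Given $\eta>0$, we can take $\mathcal N$ so small that the following hold for all $f,g\in\mathcal N$:

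- $\kappa\sum_j\{\int s_j^{-1/3}d\mu_{g_j}+\frac12\int\sigma_j^4s_j^{2/3}\}\le A$;
- the one-sided limits of $|f_j-g_j|$ at the break points of $s_j$ are at most $\eta$;
- $D_n(f-w)\ge D^0$, simultaneously in $f$, with probability tending to 1.

The last item uses (A4) and $\|w_j\|=O_P(a)$.

*Reduction to one cell.* By Lemma 6 there is a sequence $M_n\to\infty$, $M_n\le\log n$, with $M_n\|T_{jk}w_k\|=o_P(a)$ for $j\ne k$. Partition $\{f\in\mathcal N:\|u_f\|\le Ra\}$ into at most $\exp(C/(M_na))$ nonrandom cells, each of diameter at most $M_na$ in every component. For a cell $\mathcal C$ and $e\in\mathbb R^n$ put
$$\Phi_{\mathcal C}(e)=\sup_{f\in\mathcal C}\{\langle e,u_f\rangle_n-\tfrac12\|u_f\|^2\}.$$
Let $\varepsilon'$ be $\varepsilon1\{|\varepsilon|\le M_n^{1/4}\}$ minus its conditional mean given $X$. Apply Lemma 4(c) to $\varepsilon-\varepsilon'$, with $\lambda\to0$ and a slowly growing radius, and use Lemma 4(a). This shows that $\sup_{\mathcal C}\Lambda_n$, $\Phi_{\mathcal C}(\varepsilon)$ and $\Phi_{\mathcal C}(\varepsilon')$ differ by $o_P(a^2)$, uniformly in $\mathcal C$.

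We use Talagrand's inequality ([17], Theorem 6.6). A convex $L$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $y$ with probability at most $4\exp(-y^2/(16L^2))$. On an $\mathbf X$-event of probability tending to 1, all $\Phi_{\mathcal C}$ are convex and $2Ran^{-1/2}$-Lipschitz. Given $\mathbf X$, a deviation of $\Phi_{\mathcal C}(\varepsilon')$ by $ya^2$ therefore has probability at most $4\exp(-y^2/(CM_n^{1/2}a))$. This bound can be summed over the cells.

Let $a^2c_n$ be the largest conditional median, attained by the cell $\mathcal C_n$. Both are functions of $\mathbf X$. The supremum to be bounded and $\Phi_{\mathcal C_n}(\varepsilon)$ both equal $a^2(c_n+o_P(1))$.

*A bound for this cell.* Fix $g\in\mathcal C_n$, depending only on $\mathbf X$, and put $b=u_g$. For $f\in\mathcal C_n$ and $h=f-g$ we have the identity
$$\begin{aligned}\langle\varepsilon,u_f\rangle_n-\tfrac12\|u_f\|^2={}&\langle\varepsilon,b\rangle_n-\langle w_+,b\rangle+\sum_j\Big\{\langle\varepsilon,h_j\rangle_n-\int h_jw_j\Big\}\\&-\sum_{j\ne k}\int h_jT_{jk}w_k+\tfrac12\|w_+\|^2-\tfrac12\|u_f-w_+\|^2 .\end{aligned}$$
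Conditioning on $\mathbf X$ gives $\langle\varepsilon,b\rangle_n=O_P(an^{-1/2})$. The double sum is $o_P(a^2)$ by the choice of $M_n$. Lemma 6 gives $\|w_+\|^2=\sum\|w_j\|^2+o_P(a^2)$. The last term is at most $-a^2D^0/2$.

To the terms in braces we apply (11) and (12), and we drop $-\int G_j\,df_j\le0$. The boundary terms at $0$ and $1$ are bounded by the contributions of the atoms of $\mu_{g_j}$ at these points to $\int G_j\,d\mu_{g_j}$. Hence $c_n\le\Theta_n+o_P(1)$, where
$$\Theta_n=\sum_j\Big\{\int G_j\,d\mu_{g_j}+\frac{\|w_j\|^2}{2a^2}+\eta\sum_{x}[G_j(x-)+G_j(x+)]\Big\}-\frac{\langle w_+,b\rangle}{a^2}-\frac{D^0}2$$
and $x$ runs over the break points of $s_j$.

Each $W_j$ is independent of $\mathbf X$. So (10) gives $E[\Theta_n|\mathbf X]\le A-D^0/2+C\eta$, and the conditional variance is bounded by a constant. By Cantelli's inequality, $\Pr(\Theta_n\le E[\Theta_n|\mathbf X]+\eta\mid\mathbf X)\ge p_0$ for a constant $p_0>0$. Since $c_n$ is a function of $\mathbf X$,
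$$p_0\Pr\big(c_n>A-D^0/2+(C+2)\eta\big)\le\Pr(c_n>\Theta_n+\eta)\to0 .$$
For small $\eta$ this proves the lemma. □

**Lemma 8.** *Let $f\in\mathcal M_B$ be centered, with $D(f)<\infty$. There are random tuples $f^S\in\mathcal M_B$, $S>1$, such that for all $\eta>0$,*
$$\lim_{S\to\infty}\limsup_n\Pr\big(|a^{-2}\Lambda_n(f^S)-J(f)|>\eta\big)=0 .$$
*The component $f_j^S$ is constructed from $f_j,\sigma_j,W_j$ alone, and $\|f^S_j-f_j-w_j\|=o_P(a)$ for a function $w_j$ as in Lemma 6.*

*Proof.* We fix $j$ and omit it during the construction. Cut $[0,1]$ into $\lfloor1/(Ka)\rfloor$ equal blocks. For a block $I=(x_0,x_1)$ put
$$\lambda_I=\frac{f(x_1)-f(x_0)}{\tau(x_1)-\tau(x_0)},\qquad \ell_I=f(x_0)+\lambda_I(\tau-\tau(x_0)),\qquad s_I=\frac{\lambda_I}{\sigma^2(x_0)} .$$
Call $I$ *good* if $1/S\le s_I\le S$ and $\sup_I|f-\ell_I|\le a/K$. Let $K$ be fixed and let $f$ be differentiable at $x$. Then the block containing $x$ satisfies $\sup_I|f-\ell_I|=o(a)$ and $s_I\to f'(x)/\sigma^4(x)$. Hence, if $K=K_n\to\infty$ slowly enough, the good blocks cover $\{1/S<f'/\sigma^4<S\}$ up to measure $o(1)$.

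On a good block let $s=s_I$, and let $f^S$ be $\ell_I+a\sigma^2(x_0)z_{s_I}(\tau/a)$, truncated to $[f(x_0),f(x_1)]$. Elsewhere let $s=0$ and $f^S=f$. On a good block $f^S$ is an increasing function of $H_{s_I}'(\tau/a)$. So $f^S$ is increasing on $[0,1]$, and $\int_IG\,df^S=0$.

Put $h=f^S-f$. On a good block $|h|\le Ca(1+|z_{s_I}|)$. Truncation occurs at $x$ only if $Ca|z_{s_I}|\ge\operatorname{dist}(x,\partial I)$. Together with the continuity of $\sigma$, this gives $E\|h-w\|^2=o(a^2)$. The boundary terms in (12), summed over the good blocks, have expected absolute value $O(1/K_n)$.

Now restore $j$, and put $b=u_f$, so that $\|b\|^2=a^2(D(f)+o(1))$. Lemmas 4–6 and (12) give $a^{-2}\Lambda_n(f^S)=\Theta_n+o_P(1)$, where now
$$\Theta_n=\sum_j\Big\{\sum_{I\text{ good}}\int_IG_j\,df_j+\frac{\|w_j\|^2}{2a^2}\Big\}-\frac{\langle w_+,b\rangle}{a^2}-\frac{D(f)}2 .$$
By (10), (14) and $df_j\ge f_j'\,dx$, we have $\liminf E\Theta_n\ge J(f)-r_S$, where $r_S\to0$ as $S\to\infty$.

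On the other hand $f^S\to f$ and $\|u_{f^S}\|=O_P(a)$. So Lemma 7, applied to small balls about $f$, gives $\Theta_n\le J(f)+o_P(1)$. The second moments of $\Theta_n$ are bounded, so $E(\Theta_n-J(f))_+\to0$. Therefore $\limsup E|\Theta_n-J(f)|\le r_S$. □

*Proof of Theorem 1.* By (A5) and (9), the event $\{\hat f\in\mathcal M_B,\|\hat u\|\le Ra\}$ has probability arbitrarily close to 1 for large $B$, $R$ and $n$. On this event Lemma 7 gives $a^{-2}\Lambda_n(\hat f)\le\max_{\mathcal M_B}J+o_P(1)$. Lemma 8 gives $a^{-2}\Lambda_n(\hat f)\ge J(f)-o_P(1)$ for each $f\in\mathcal M$. Hence $J^*=\sup_{\mathcal M}J$ is attained in $\mathcal M_B$ for large $B$, and

$$a^{-2}\Lambda_n(\hat f)\to J^*\quad\text{in probability.} \tag{15}$$

Since $D$ is convex and $p\mapsto p^{2/3}$ is strictly concave, all maximizers have the same derivatives. They therefore share the values $\Psi^*$ of $\Psi$ and $D^*$ of $D$. Claim (4) follows from (15) and Lemma 7, applied to the tuples whose centered versions have distance at least $\eta$ from $\mathcal M^*$.

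Construct $f^S$ from $f=m^*$. The fit is a projection onto a convex set, so
$$\tfrac12\|\hat f_+-f^S_+\|_n^2\le\Lambda_n(\hat f)-\Lambda_n(f^S).$$
By (15) and Lemmas 4(a) and 8, $\|\hat m_+-f^S_+\|/a$ tends to zero in probability when first $n\to\infty$ and then $S\to\infty$.

The same argument applies to the univariate model with response $m_j^*(X_j)+\varepsilon$, with the same function $f_j^S$. There (A3) is empty, $D$ is finite only at $m_j^*$ up to constants, and (A5) holds by Lemma 9 below with $\eta=1/2$. So $\|\hat m_j^{OR,m^*}-f_j^S\|/a$ tends to zero in the same sense. This proves (5). With Lemma 6 it also gives

$$\|T_{jk}(\hat m_k^{OR,m^*}-m_k^*)\|=o_P(a)\qquad(j\ne k). \tag{16}$$

Finally, apply Lemma 7 with errors $\lambda\varepsilon$, $\lambda>0$, to small neighbourhoods of the set of maximizers of $J$ in $\mathcal M_B$. This yields
$$\lambda\langle\varepsilon,\hat u\rangle_n-\tfrac12\|\hat u\|_n^2\le\tfrac12a^2\big(3\lambda^{4/3}\Psi^*-D^*+o_P(1)\big).$$
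By (15), equality holds at $\lambda=1$. Letting $\lambda\to1$ from both sides gives $a^{-2}\langle\varepsilon,\hat u\rangle_n\to2\Psi^*$. Hence $a^{-2}\|\hat u\|_n^2\to\Psi^*+D^*$, and (6) follows from Lemma 4(a). □

### A.2. Proof of Theorem 2 and Corollary 1

Put $\operatorname{osc}_\eta(f)=\max_j[f_j(1-\eta)-f_j(\eta)]$. The following lemma bounds the range of the estimator by its range in the interior. Its proof uses only the boundedness of $m$ and of the conditional variance of the centered errors.

**Lemma 9.** *Let $0<\eta\le1/2$, and suppose that $P(X_k\notin[\eta,1-\eta]\mid X_j)\le p$ a.s. for all $j<k$. Then, with probability at least $1-C_dp$,*
$$\operatorname{osc}_0(\hat m)\le C_d(\operatorname{osc}_\eta(\hat m)+A_n).$$
*Here $C_d$ depends only on $d$, and $A_n=O_P(1)$ does not depend on $\eta$.*

*Proof.* Let $r_j$ be the range of $\hat m_j$. Up to a constant, $\hat m_j$ is the isotone regression on $X_j^i$ of
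$$Y^i-\sum_{k\ne j}[\hat m_k(X^i_k)-\hat m_k(1/2)].$$
Its extreme values are averages of these numbers over an initial and a final segment of the sample ordered by $X_j$. Moreover,
$$|\hat m_k(X_k^i)-\hat m_k(1/2)|\le\operatorname{osc}_\eta(\hat m)+r_k1\{X^i_k\notin[\eta,1-\eta]\}.$$

Condition on $X_j^1,\dots,X_j^n$. By the Hájek–Rényi inequality, the running averages of independent centered variables with variances at most $v$ ever exceed $y$ in modulus with probability at most $2v/y^2$. So the averages of $Y^i$ over all initial and final segments are bounded in modulus by some $A_n/2=O_P(1)$.

Let $\theta=3^{-d}/(2d)$. For the same reason, outside an event of probability $C_dp$, all such averages of the indicators with $k>j$ are at most $\theta$. Then
$$r_j\le A+2\sum_{k<j}r_k,\qquad A=A_n+2d\operatorname{osc}_\eta(\hat m)+2d\theta\operatorname{osc}_0(\hat m).$$
By induction $r_j\le3^{j-1}A$. Since $3^{d-1}\cdot2d\theta=1/3$, the claim follows. □

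We treat Theorem 2 as the case $\pi_n=0$ of Corollary 1. Condition (A3) follows from (B1) and the continuity of translations in $L_1$. Since $P$ and $Q$ have the same marginals,
$$D_n(f)=n^{2/3}(1-\pi_n)\operatorname{Var}_P(u_f)+n^{2/3}\pi_n\sum_j\operatorname{Var}(f_j-m_j).$$
Both variances are continuous in $L_2$. This gives (A4) with the stated $D$.

For (A5), use (B2) to choose $\eta$ so that the exceptional probability in Lemma 9 is small. Outside the exceptional event, suppose that $r=\operatorname{osc}_0(\hat m)>2C_dA_n$. Then $\nu=\hat m/r$ lies in $\mathcal M_1$ and $\operatorname{osc}_\eta(\nu)\ge1/(2C_d)$. By Helly's theorem and (B3), $\operatorname{Var}_P(\nu_+)$ is bounded away from zero over all such $\nu$. By Lemma 4(a) so is the empirical variance of $\nu_+$, with probability tending to 1. But the fit is a projection onto a cone, so this empirical variance is at most $\|Y\|_n^2/r^2$. Hence $r=O_P(1)$.

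Theorem 1 now applies. The uniqueness statement holds because all maximizers have the same derivatives.

If $t=\infty$, then $\mathcal M^*=\{m\}$ and $\hat m$ is consistent. Suppose that $t<\infty$ and that $\Psi(f)>\Psi(m)$ for some $f\in\mathcal I$. Along the segment from $m$ to $f$, $\Psi$ grows at least linearly and $D$ at most quadratically. So $J(m)<J^*$. Then (15) and Lemma 7, applied to a small ball about $m$, exclude consistency. □

### A.3. Proof of Theorem 3 and Corollary 2

The pair $(U,V)$ is exchangeable and $|U-V|\le\delta|\xi|$. The operator $Th(x)=E[h(V)|U=x]$ has eigenfunctions $1$ and $e_l(x)=\sqrt2\cos(\pi lx)$, $l\ge1$. The eigenvalue of $e_l$ is $\lambda_l=e^{-t_l}$, where $t_l=(\pi l\delta)^2/2$. In both cases it follows that

$$\operatorname{Var}(h_+(X))\ge\sum_{l\ge1}(1-\lambda_l)\big(\langle h_1,e_l\rangle^2+\langle h_2,e_l\rangle^2\big). \tag{17}$$

**Lemma 10.** *Conditions (A3)–(A5) hold, and $\mathcal M^*=\{m\}$.*

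*Proof.* The conditional density of $V$ given $U$, extended by zero, has supremum and total variation at most $C/\delta$. So $\omega_n\le Ca/\delta\to0$. By (17) and $n^{2/3}\delta^2\to\infty$, condition (A4) holds with $D(m)=0$ and $D=\infty$ at all other centered tuples.

For (A5), use Lemma 9 with $\eta=\eta_0\delta$ and $p=C\eta_0$, where $\eta_0$ is a small constant. Let $f\in\mathcal M_B$ satisfy $\|u_f\|\le Ra$, and put $h=f-m$. We have $\lambda_l^2/(1-\lambda_l)\le1/t_l$. So (17) and the Cauchy–Schwarz inequality give
$$\sup_x\Big|Th_j(x)-\int h_j\Big|\le CRa/\delta\to0 .$$
By monotonicity,
$$Tf_j(1)-Tf_j(0)\ge\Pr(|\xi|\le\eta_0)[f_j(1-\eta)-f_j(\eta)]-2B\Pr(\delta|\xi|>1/2).$$
Hence $\operatorname{osc}_\eta(f)\le B_0$ for large $n$, where $B_0$ depends on $\eta_0$ and $m$ but not on $B$ or $R$.

Now suppose that $r=\operatorname{osc}_0(\hat m)>B'$, and put $f=m+(B'/r)(\hat f-m)$. Then $\Lambda_n(f)\ge0$. Since $|\hat c|\le|\bar Y|+dr$, with probability tending to 1 the tuple $f$ lies in $\mathcal M_B$ for a $B$ that depends only on $B'$ and $m$. By (9), $\|u_f\|\le Ra$ outside an event of small probability. Lemma 9 then gives
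$$B_0\ge\operatorname{osc}_\eta(f)\ge(B'/r)\operatorname{osc}_\eta(\hat m)\ge B'/C_d-A_n .$$
For large $B'$ this has small probability. □

Let $\hat r^i=\varepsilon^i-\hat u(X^i)$ be the residuals, and put $\hat G_j(x)=n^{-1}\sum_i\hat r^i1\{X_j^i\le x\}$. The conditions for a projection onto a cone give $\hat G_j\ge0$ and $\hat G_j(1)=0$. For continuously differentiable $\varphi_j$ we therefore have

$$-\langle\hat r,\varphi_+\rangle_n=\sum_j\int\hat G_j\varphi_j'\,dx. \tag{18}$$

**Lemma 11.** *The measures $a^{-2}\hat G_j\,dx$ converge weakly, in probability, to $\kappa\sigma^{4/3}(m_j')^{-1/3}dx$.*

*Proof.* Let $\varphi$ be a centered, continuously differentiable tuple. Let $L_n(t)$ be the maximum of $\Lambda_n$ when $m$ is replaced by $m+t\varphi$ and the errors are kept. It equals $\frac12\|\varepsilon\|_n^2$ minus half the squared distance from $Y+t\varphi_+$ to a convex cone. So $L_n$ is concave, and $L_n'(0)$ is given by (18).

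For small $|t|$, Lemma 10 and (15) apply to $m+t\varphi$. They give $a^{-2}L_n(t)\to\frac32\Psi(m+t\varphi)$ in probability. The limit is differentiable at $0$, so concavity implies
$$a^{-2}L_n'(0)\to\kappa\sigma^{4/3}\sum_j\int(m_j')^{-1/3}\varphi_j' .$$
The $\varphi_j'$ are arbitrary continuous functions. □

Define $\tilde h$ by $\tilde h(V)=(\hat m_2-m_2)(X_2)$, and put $\alpha_n=a+a^2\delta^{-2}$. Note that $n^{-1/2}\delta^{-1}\le\alpha_n$.

**Lemma 12.** *There are processes $\mathbb B_n$ as in Theorem 3 such that, uniformly on $[0,1]$,*
$$-T\tilde h=\sigma n^{-1/2}\delta^{-1}\mathbb B_n+a^2\delta^{-2}\beta+o_P(\alpha_n).$$

*Proof.* Put $q_{1l}=2t_l/(e^{2t_l}-1)$ and $q_{2l}=t_l/\sinh t_l$, and define
$$\psi_{k,x}(y)=\sum_{l\ge1}q_{kl}\frac{e_l(x)e_l(y)}{(\pi l)^2},\qquad v_x=\psi_{1,x}(U)-\psi_{2,x}(V).$$
We have $q_{2l}/(\pi l)^2=\delta^2\lambda_l/(1-\lambda_l^2)$ and $\psi_{1,x}=T\psi_{2,x}$. Hence, for square integrable $g$ and $h$ with $\int h=0$,

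$$\langle g(U)+h(V),v_x\rangle=-\delta^2Th(x). \tag{19}$$

In particular,

$$-\delta^2T\tilde h(x)=\langle\varepsilon,v_x\rangle_n-\langle\hat r,v_x\rangle_n+\big[\langle\hat u,v_x\rangle-\langle\hat u,v_x\rangle_n\big]. \tag{20}$$

We treat the three terms with the help of the series
$$\psi_{k,x}'(y)=-\sum_lq_{kl}\,\frac{\sin\pi l(y+x)+\sin\pi l(y-x)}{\pi l}.$$
The $q_{kl}\in(0,1]$ decrease in $l$ and tend to 1 for fixed $l$. The partial sums of $\sum_l\sin(\pi l\theta)/l$ are uniformly bounded, and they converge uniformly away from even integers $\theta$. By Abel summation, $\psi_{k,x}'$ is therefore uniformly bounded. Likewise it converges to $y-1\{y>x\}$ uniformly on $\{|y-x|\ge\eta\}$, for each $\eta>0$.

Since $\sum_lq_{2l}\le C/\delta$ and $\psi_{1,x}=T\psi_{2,x}$, we also obtain

$$|v_x|\le C(\delta+|U-V|),\qquad|v_x-v_{x'}|\le C(\delta+|U-V|)\min(1,|x-x'|/\delta). \tag{21}$$

For the first term of (20), put $\mathbb B_n(x)=n^{1/2}\langle\varepsilon,v_x\rangle_n/(\sigma\delta)$. By (19) its covariance function is $\psi_{1,x'}(x)$. This converges to $\sum_le_l(x)e_l(x')/(\pi l)^2$, the covariance of $W-\int_0^1W$. The increments have variance at most $|x-x'|$. By (21) the summands have bounded fourth moments, and
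$$E[\mathbb B_n(x)-\mathbb B_n(x')]^4\le C(1+n^{-1}\delta^{-2})|x-x'|^2 .$$
Lyapunov's theorem and Kolmogorov's tightness criterion give the convergence in $C[0,1]$.

For the second term use (18) and Lemma 11. The limit measures have no atoms, so uniformly in $x$,
$$-a^{-2}\langle\hat r,v_x\rangle_n\to\int_0^1(y-1\{y>x\})\beta'(y)\,dy=\beta(x).$$
The two signs in (7) arise here. As a function of $X_2=y$, the second summand of $v_x$ has derivative $-\psi_{2,x}'(y)$ in the positive case and $+\psi_{2,x}'(1-y)$ in the negative case.

For the third term we may assume that $\hat u\in\mathcal U_B$ and $\|\hat u\|\le Ra$. By (21), at a cost of $O_P(1/n)$, we may restrict $x$ to a grid of mesh $1/n$ and multiply $v_x$ by $1\{|U-V|\le\delta\log n\}$. Lemma 4(b) then bounds the term by $O_P(\delta a^2\log^2n)=o_P(\delta n^{-1/2})$. □

*Proof of Theorem 3.* Take conditional expectations given $U$ in (5), and use (16). This gives $\|\hat m_1-\hat m_1^{OR}+T\tilde h\|=o_P(a)$. With Lemma 12 we obtain (8) in $L_2$.

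Now fix $x\in(0,1)$. We first show that

$$\lim_{\eta\to0}\limsup_n\Pr\big(\hat m_1^{OR}\text{ jumps in }[x-\eta a,x+\eta a]\big)=0. \tag{22}$$

At a jump, every average of the oracle data over an interval ending there is at most every average over an interval starting there. Center these data at $m_1(x)$. Their partial sums from $x$ to $x+ta$, divided by $na^2$, converge weakly on $[-1,1]$ to $\Xi(t)=\sigma W(t)+m_1'(x)t^2/2$. For each $\theta\in(0,1)$, the left side of (22) is therefore at most
$$\Pr\Big(\sup_{\theta\le t\le1}\frac{-\Xi(-t)}t\le\inf_{\theta\le t\le1}\frac{\Xi(t)}t\Big).$$
This tends to zero with $\theta$, by the law of the iterated logarithm.

Up to constants of order $O_P(n^{-1/2})$, the estimators $\hat m_1$ and $\hat m_1^{OR}$ are isotone regressions of data that differ by $-\tilde h(V^i)$. Let $[y_0,y_1)$ and $[y_0',y_1')$ be their respective level sets containing $x$. Write $\operatorname{av}_I$ for the average over $\{i:U^i\in I\}$. The max–min formula gives
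$$-\operatorname{av}_{[y_0',y_1)}\tilde h(V)\le\hat m_1(x)-\hat m_1^{OR}(x)+O_P(n^{-1/2})\le-\operatorname{av}_{[y_0,y_1')}\tilde h(V).$$
Both intervals contain $x$. They shrink to $x$, because both estimators are consistent and $m_1$ is strictly increasing. By (22) they have length at least $\eta a$, outside an event whose probability is small for small $\eta$.

By Lemma 12 and the tightness of $\mathbb B_n$, we have $\operatorname{av}_IT\tilde h(U)=T\tilde h(x)+o_P(\alpha_n)$ for these two intervals $I$. It remains to bound
$$\operatorname{av}_I[\tilde h(V)-T\tilde h(U)]=\int\operatorname{av}_I\big[1\{V\ge t\}-\Pr(V\ge t|U)\big]\,d\tilde h(t),$$
where $\ge$ is to be read as $>$ in the negative case.

Consider the functions $1_I(U)[1\{V\ge t\}-\Pr(V\ge t|U)]$ with $I\subset[x-\ell,x+\ell]$. They are built from intervals and from families that are monotone in $t$, so they have uniformly polynomial covering numbers. Their envelope is $1\{|U-x|\le\ell\}$. By the uniform entropy maximal inequality ([18], Theorem 2.14.1), the supremum of their absolute empirical means has expectation at most $C(\ell/n)^{1/2}$. Summing over $\ell=2^k\eta a$ shows that the integrand above is $O_P(a)$, uniformly in $t$ and in $I\ni x$ with $|I|\ge\eta a$.

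Fix $\eta'>0$. By consistency and monotonicity, the total variation of $\tilde h$ on $[x-2\eta',x+2\eta']$ is at most $C\eta'+o_P(1)$. Its total variation on $[0,1]$ is $O_P(1)$. With probability tending to 1, $I\subset[x-\eta',x+\eta']$ and $\max_i|U^i-V^i|\le\delta\log n<\eta'$. For $|t-x|>2\eta'$ the integrand is then at most $\Pr(|\xi|>\log n)=o(a)$ in modulus. Since $\eta'$ is arbitrary, the integral is $o_P(a)$. This proves (8) at $x$. □

*Proof of Corollary 2.* The oracle estimator satisfies $n^{1/3}[\hat m_1^{OR}(x)-m_1(x)]\to[4\sigma^2m_1'(x)]^{1/3}Z$ in distribution, see Wright [19]. So (i)–(iii) follow from (8), apart from the independence in (ii).

Let $\eta_n\to0$ slowly. With probability tending to 1, the uncentered oracle fit at $x$ equals the fit computed from the observations with $|U^i-x|\le\eta_n$. By (21), deleting these observations changes $\mathbb B_n(x)$ by $o_P(1)$. Given their indices, the two groups of observations are independent, and the remaining sum has the same normal limit. This gives the independence.

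For the last statement, suppose that $\hat m_1$ is consistent for $\delta=t_kn^{-1/3}$, for each member of a sequence $t_k\to\infty$. If $k=k(n)\to\infty$ slowly enough, then $\|\hat m_1-m_1\|=O_P(t_k^{-3})$ along $\delta=t_kn^{-1/3}$. But (8) gives $t_k^2\|\hat m_1-m_1\|\to\|\beta\|>0$ in probability, a contradiction. □
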